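# Conditional Sparse Coding in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In grouped multivariate regression, conditional sparse coding models each regression matrix as a sparse combination of entries of a shared dictionary of low rank matrices. The main excess risk bound of Xu and Lafferty (2012) for this method involves the uncontrolled norm of the learned coefficients, and it never improves on separate regressions. We construct a convex version of the method and prove a bound with neither limitation. Every group attains the rate of reduced rank regression. At the same time, if the groups share an unknown dictionary of size $K$, the average excess risk is of order $K^{1/t}/\sqrt n$ for any fixed even $t$, given polynomially many groups with $n$ samples each. The estimator runs in polynomial time, does not use $K$, and needs neither incoherence nor random coefficients. A lower bound for low-degree polynomials indicates that the exponent of $K$ is optimal up to a constant factor.

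## 1. Introduction

Sparse coding represents each signal in a collection by a few entries of a learned dictionary (Olshausen & Field, 1996). Its statistical appeal is that the dictionary can be very large while each signal remains simple to describe.

Xu and Lafferty (2012) brought this idea to multivariate regression. There are $G$ groups, each with $n$ observations of a covariate $X\in\mathbb R^p$ and a response $Y\in\mathbb R^q$. Their method, conditional sparse coding (CSC), estimates the regression matrix of group $g$ by $\sum_{k\le K}\alpha_{gk}D_k$. The low rank entries $D_k$ and the sparse coefficients are found by alternating minimization. Suppose the true matrices have rank at most $r$ and nuclear norm at most $L$. Their main result, Theorem 5.2, states that for $n\ge p+q$ the excess risk of every group is at most

$$
C\max\big(L^2,\|\alpha^{\rm learn}\|_1^2\big)\sqrt{\frac{(p+q)\log(GK)}{n}}. \tag{1.1}
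$$

They leave open how large $\|\alpha^{\rm learn}\|_1$ can be. They show a benefit from sharing only when a good dictionary is supplied, independently of the data.

Our approach is to learn a tensor that stands in for the $t$th moments of the dictionary. This makes the problem convex. Let $d$ denote $p+q$ plus logarithmic terms, and suppose for now that $n$ exceeds a constant multiple of $d$.

In the pessimistic analysis we assume no common structure, and show that every group has excess risk at most

$$
C\min\Big\{\frac{rd}{n},\;L\sqrt{\frac dn}\Big\}. \tag{1.2}
$$

In the optimistic analysis the groups share an unknown dictionary of size $K$, with coefficients of $\ell_1$ norm at most $L$. The same estimator, on the same data, then has average excess risk at most

$$
\frac{CL}{\sqrt n}\Big\{\sqrt t\,K^{1/t}+\Big(\frac{mK^2}{G}\Big)^{1/(2t)}\sqrt d\Big\}, \tag{1.3}
$$

where $m$ is a logarithmic factor. Once $G\ge md^t$, the dimension disappears from this bound. A version of (1.3) holds for every $n$, including $n\ll p+q$.

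The rate (1.2) is the known rate for separate regressions. The new results are (1.3), its validity together with (1.2), and a lower bound on the exponent of $K$. We know of no earlier polynomial-time estimator whose excess risk, for arbitrary dictionaries and coefficients, is free of the dimension and grows more slowly than $\sqrt K$.

## 2. Related Work

Maurer et al. (2013; 2014) analyze multitask sparse coding with scalar responses and Lipschitz losses. They obtain an average excess risk of order $\sqrt{\log K/n}+\sqrt{Kp/(nG)}$. This is smaller than (1.3), but it is a guarantee for the global minimizer of a nonconvex program, which they do not show how to compute.

Efficient multitask methods usually learn a shared subspace (Argyriou et al., 2006; Pontil & Maurer, 2013; Tripuraneni et al., 2021; see Cai et al., 2026, for sharp rates). Applied to the span of the dictionary, their bounds contain $K/n$ or $\sqrt{K/n}$. They give nothing when $K\ge n$, which is the regime of (1.1). We borrow the splitting of parameters into shared and private parts from Jalali et al. (2010). Duan & Wang (2023) and Kim (2026) prove guarantees against negative transfer for other models of relatedness.

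Algorithms that recover a dictionary assume random coefficients (Barak et al., 2015; Ma et al., 2016). Bhaskara & Tai (2019) allow arbitrary coefficients, but they approximate signals that are given as input.

The closest work is that of Hazan & Ma (2016), who compress unlabeled data through a sum-of-squares relaxation of dictionary learning. Their code length grows as an arbitrarily small power of $K$. The idea of giving up the dictionary in exchange for such a power is theirs. A similar tradeoff appears for well separated mixtures of regressions (Kong et al., 2020). Our problem has unknown random designs that vary across groups, and it asks for a guarantee in every group. Our relaxation also uses the low rank of the entries, through Kronecker powers, so that the gain in (1.3) begins at $G\approx K^2$ whatever the dimension. For $t=2$, related certificates occur in Hopkins et al. (2015) and Barak & Moitra (2016).

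Our lower bound uses moment matching in hidden directions, following Diakonikolas et al. (2017; 2023), within the low-degree framework (Hopkins, 2018; Kunisky et al., 2019).

## 3. Problem Formulation

Let $X_g\in\mathbb R^{p\times n}$ and $Y_g\in\mathbb R^{q\times n}$ hold the samples of group $g$ as columns. The population and empirical risks of a matrix $A$ are

$$
R_g(A)=\mathbb E_g\|Y-AX\|^2,\qquad \widehat R_g(A)=\tfrac1n\|Y_g-AX_g\|_F^2 .
$$

Let $B_g^*$ minimize $R_g$, and let $\Sigma_g$ be the covariance of $X$ in group $g$. The excess risk of a tuple $B=(B_1,\dots,B_G)$ in group $g$ is

$$
\mathcal E_g(B)=R_g(B_g)-R_g(B_g^*)=\|(B_g-B_g^*)\Sigma_g^{1/2}\|_F^2 .
$$

We write $\|\cdot\|_2$ and $\|\cdot\|_*$ for the spectral and nuclear norms, and $\operatorname{avg}_g$ for $\frac1G\sum_g$. Tuples carry the inner product $\langle M,B\rangle=\operatorname{avg}_g\operatorname{tr}(M_g^{\mathsf T}B_g)$. Fix an even integer $t\ge2$ and put $t'=t/(t-1)$. For coefficients $(\alpha_{gk})$, the *usage* of entry $k$ is

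$$
\|\alpha_{\cdot k}\|_{t'}=\big(\operatorname{avg}_g|\alpha_{gk}|^{t'}\big)^{1/t'} .
$$

## 4. Convex Conditional Sparse Coding

The original CSC objective is

$$
\operatorname{avg}_g\Big\{\widehat R_g\Big(\sum_k\alpha_{gk}D_k\Big)+\lambda\|\alpha_g\|_1\Big\},\qquad \|D_k\|_*\le\tau\le1 .
$$

We change it for two reasons. First, it does not reward sharing when $K\ge G$. We always have $\|\sum_k\alpha_{gk}D_k\|_*\le\tau\|\alpha_g\|_1$, and equality is attained by giving each group its own entry. The global minimizers are therefore separate nuclear norm regressions (compare Bach et al., 2008).

Second, the alternation can stall. Take one group with $p=q$, $X\sim N(0,I)$ and $Y=e_1e_1^{\mathsf T}X$. Let $n=K=\lceil p^{3/2}\rceil$, $\tau=1$ and $\lambda=\sqrt{\log K/n}$, as the hypotheses of (1.1) allow. Start from entries $u_kv_k^{\mathsf T}$ with independent uniform unit vectors. The derivatives of the loss at $\alpha=0$ are $-2(u_k^{\mathsf T}e_1)(e_1^{\mathsf T}X_1X_1^{\mathsf T}v_k)/n$. With high probability they are all $O(\log K/p)=o(\lambda)$, so the encoding step returns $\alpha=0$. An implementation that then leaves the dictionary in place stops with excess risk one, although (1.1) tends to zero.

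We penalize the total usage $\sum_k\|\alpha_{\cdot k}\|_{t'}$ instead. Since $t'>1$, it is cheaper to reuse an entry than to duplicate it. It remains to make this penalty computable.

Consider $q^t\times p^t$ matrices $T=(T_{i_1\dots i_t,\,j_1\dots j_t})$ that are invariant under permutations of the $i$'s and, separately, of the $j$'s. Let $T^\square$ be the square matrix with the same entries, whose row index is $(i_1,j_1,\dots,i_{t/2},j_{t/2})$ and whose column index is formed by the remaining pairs. The set of *relaxed dictionaries* is

$$
\mathcal T=\{T:\ T^\square\succeq0,\ \operatorname{tr}T^\square\le1,\ \|T\|_*\le1\}.
$$

It contains the Kronecker power $(uv^{\mathsf T})^{\otimes t}$ for all unit vectors $u,v$. Write $T(A)=\operatorname{tr}(T^{\mathsf T}A^{\otimes t})$ and define

$$
N(M)=\max_{T\in\mathcal T}\big(\operatorname{avg}_gT(M_g)\big)^{1/t},\qquad
\Omega(S)=\max_{N(M)\le1}\langle M,S\rangle .
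$$

Lemma 5.1 below shows that these are norms and that $\Omega$ is at most the total usage.

For a failure probability $\eta\in(0,1/2]$, set

$$
m=t\log(p+q)+\log\tfrac1\eta,\qquad d=p+q+tm+\log G,
$$

$$
a=\sqrt{\frac dn}+\frac dn,\qquad \theta=\sqrt{\frac tn}+\frac tn+\Big(\frac mG\Big)^{1/(2t)}a .
$$

Put $\kappa=1$ if $n\ge200d$ and $\kappa=L$ otherwise. Let $\lambda=4eC_0\kappa$, where $C_0$ is the absolute constant of Lemma 5.2. Our penalty splits a tuple into a shared part and a private part:

$$
J(B)=\min_{S+P=B}\big\{\theta\,\Omega(S)+a\operatorname{avg}_g\|P_g\|_*\big\}.
$$

---

**Algorithm 1** Convex Conditional Sparse Coding

Input: the data, the bounds $L$ and $r$, and the parameters $t$ and $\eta$.

1. Coding step: let $\widetilde B$ minimize $\operatorname{avg}_g\widehat R_g(B_g)+\lambda J(B)$ subject to $\|B_g\|_*\le L$ for all $g$. Set $\widehat B=\widetilde B$.
2. Checking step, run only if $n\ge200d$: let $\bar B_g$ minimize $\widehat R_g$ over matrices of rank at most $r$. If $\|(\widetilde B_g-\bar B_g)X_g\|_F^2>128\,rd$, replace $\widehat B_g$ by $\bar B_g$.

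---

**Remarks on implementation.** The matrices $\bar B_g$ are obtained from singular value decompositions. The set $\mathcal T$ is described by semidefinite constraints of size $(p+q)^{O(t)}$, and it lies in the unit Frobenius ball. Within the space of invariant tensors, it contains a ball of radius $(p+q+t)^{-O(t)}$ around $\frac12\mathbb E(uv^{\mathsf T})^{\otimes t}$, where $u,v$ are uniform unit vectors.

Hence $N$ can be evaluated by semidefinite programming. The ellipsoid method then evaluates the dual norm $\Omega$ and solves the coding step (Grötschel et al., 1988; Friedland & Lim, 2016). The cost is polynomial in $n$, $G$, $(p+q+t)^t$ and the number of digits of accuracy. An error of $1/(nG)$ in the objective changes only the constants below. If $d^t\le G$, the running time is polynomial in the size of the data, with an exponent that does not depend on $t$. We make no claim that the method is practical for large $t$.

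## 5. Theoretical Analysis

Throughout, $C$ denotes an absolute constant that may change from line to line. We use two assumptions.

A1. In each group, $(X,Y)$ is a centered Gaussian vector whose covariance has spectral norm at most one. All $nG$ observations are independent.

A2. Each $B_g^*$ has rank at most $r$ and nuclear norm at most $L$, where $L\ge1$.

The bound of one in A1 is a choice of units. The covariances may be singular and may differ between groups. Independence across groups is used only for the bounds on average risk. Unlike Xu and Lafferty, we do not assume $n\ge p+q$.

We first record the benchmark for separate regressions, which is known (Bunea et al., 2011; Giraud, 2011).

**Proposition 5.1.** *Suppose A1 and A2 hold and $n\ge200d$. With probability at least $1-2\eta$, for every $g$,*

$$
\tfrac12\Sigma_g\preceq\tfrac1nX_gX_g^{\mathsf T}\preceq\tfrac32\Sigma_g
\qquad\text{and}\qquad
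\|(\bar B_g-B_g^*)X_g\|_F^2\le32\,rd .
$$

### 5.1. Pessimistic Analysis

Our main theorem assumes no relation among the groups. Put $\zeta=\log(1/\eta)/(nG)$.

**Theorem 5.2.** *Suppose A1 and A2 hold. With probability at least $1-3\eta$, the output of Algorithm 1 satisfies both of the following.*

*(a) If $n\ge200d$, then*

$$
\max_g\mathcal E_g(\widehat B)\le C\min\Big\{\frac{rd}n,\;L\sqrt{\frac dn}\Big\}.
$$

*Otherwise $\max_g\mathcal E_g(\widehat B)\le4L^2$.*

*(b) For every $n\ge1$,*

$$
\operatorname{avg}_g\mathcal E_g(\widehat B)\le C\inf\Big\{\operatorname{avg}_g\mathcal E_g(B^\circ)+\kappa\theta\sum_k\|\alpha_{\cdot k}\|_{t'}+\kappa a\operatorname{avg}_g\|P_g\|_*\Big\}+C\kappa L\sqrt\zeta .
$$

*The infimum is over dictionaries of every finite size with $\|D_k\|_*\le1$, all coefficients $\alpha$ and all tuples $P$, such that $B_g^\circ=\sum_k\alpha_{gk}D_k+P_g$ has nuclear norm at most $L$ for every $g$.*

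To compare with (1.1), fix $t$ and take $\eta=1/(3K)$. Then $d=O(p+q+\log(GK))$, and part (a) implies (1.1) with $\|\alpha^{\rm learn}\|_1$ deleted. For fixed $r$ and large $n$, it replaces the square root of $d/n$ by $d/n$ itself.

Sharing cannot improve the maximum over groups in general, because one group may be the only user of its entries. The gain must appear in the average, and part (b) provides it. The estimator competes with every dictionary at once.

### 5.2. Optimistic Analysis

We now suppose that a shared dictionary exists. It is not given to the algorithm.

**Theorem 5.3.** *Suppose A1 and A2 hold. Suppose there are matrices $D_1,\dots,D_K$ with $\|D_k\|_*\le1$ such that, for all but a fraction $\delta$ of the groups, $B_g^*=\sum_k\alpha_{gk}D_k$ with $\|\alpha_g\|_1\le L$. Then, on the event of Theorem 5.2,*

$$
\operatorname{avg}_g\mathcal E_g(\widehat B)\le C\kappa L\big(K^{1/t}\theta+\delta a\big).
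$$

For $n\ge200d$ and $\delta=0$ this is (1.3). It is smaller than $L\sqrt{d/n}$ as soon as $G\gg mK^2$ and $tK^{2/t}\ll d$. With more groups the dimension drops out:

$$
\operatorname{avg}_g\mathcal E_g(\widehat B)\le
\begin{cases}
CL\,K^{1/t}\sqrt{t/n}&\text{if } n\ge200d\text{ and }G\ge md^{t},\\[2pt]
CL^2K^{1/t}\sqrt{t/n}&\text{if } n\ge t\text{ and }G\ge md^{2t}.
\end{cases}\tag{5.1}
$$

For example, let $p=q$, $L=1$, $K=p^2$, $G=p^9$, $t=8$ and $n=\lceil200d\rceil$. The entries may span all $q\times p$ matrices, so there is no shared subspace to find. Neither (1.1) nor (1.2) tends to zero, while (5.1) is $O(p^{-1/4})$. By the second line of (5.1), for any fixed $\epsilon>0$ and $L$, polynomially many groups with $O(K^\epsilon)$ samples each suffice for a small excess risk.

The largest admissible $t$ in (5.1) is about $\log G/\log d$, so the exponent of $K$ is about $\log d/\log G$. The next result gives evidence that an exponent of this order is unavoidable in polynomial time.

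**Theorem 5.4.** *Fix an integer $s\ge36$ and let $b\to\infty$ through the integers. Put $p=1$, $q=b^s$, $n=q^2/b$ and $K=q^2$, and let $G\le q^{s/4}$. There are distributions $\mathbb P$ and $\mathbb Q$ on data sets with $2n$ samples per group that have the following properties.*

*(i) $\mathbb P$ is a mixture of models that satisfy the hypotheses of Theorem 5.3, after halving all observations, with $\delta=0$, $r=1$ and $L$ depending only on $s$.*

*(ii) Suppose an estimator uses $n$ samples per group and has average excess risk at most $K^{1/(4s)}/(8\sqrt n)$ with $\mathbb P$-probability tending to one. Then it yields, at polynomial extra cost, a test of $\mathbb P$ against $\mathbb Q$ whose errors both tend to zero.*

*(iii) Uniformly over polynomials $f$ of degree at most $b$ in the responses, with coefficients that may depend arbitrarily on the covariates,*

$$
\mathbb E_{\mathbb P}f\le(1+o(1))\,(\mathbb E_{\mathbb Q}f^2)^{1/2}.
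$$

For $G\approx q^{s/4}$, the exponent in (ii) is $\frac1{16}\log q/\log G$. At this value of $G$, exhaustive least squares attains the rate $\sqrt{\log K/n}$ on the same models, as we verify after the proof. Part (iii) shows that polynomials of degree $q^{1/s}$ cannot separate $\mathbb P$ from $\mathbb Q$. Such a bound is commonly read as evidence of computational hardness. It is not a proof of hardness for all algorithms, and the heuristic has known exceptions (Jia & Vijayaraghavan, 2026).

### 5.3. Proofs

We use three standard tail bounds.

F1. (Davidson & Szarek, 2001.) Let $\Gamma$ be an $i\times j$ standard Gaussian matrix with $i\le j$. Each of the events $\|\Gamma\|_2>\sqrt j+\sqrt i+x$ and $\sigma_{\min}(\Gamma)<\sqrt j-\sqrt i-x$ has probability at most $e^{-x^2/2}$. In particular, the $L_k$ norm of $\|\Gamma\|_2$ is at most $\sqrt i+\sqrt j+C\sqrt k$.

F2. (Tropp, 2012.) For fixed $i\times j$ matrices $A_g$, independent random signs $\sigma_g$ and $v=\sum_g\|A_g\|_2^2$, we have $\Pr(\|\sum_g\sigma_gA_g\|_2\ge x)\le(i+j)e^{-x^2/(2v)}$. Integrating, the $L_k$ norm of $\|\sum_g\sigma_gA_g\|_2$ is at most $e\sqrt{kv}$ whenever $k\ge\max\{2,\log(i+j)\}$.

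F3. (Laurent & Massart, 2000.) A sum of independent $\chi_1^2$ variables with weights in $[0,w]$ and mean $\mu$ exceeds $2\mu+3wx$ with probability at most $e^{-x}$.

Put $\varepsilon_g=Y_g-B_g^*X_g$. By A1, its columns are Gaussian, are independent of $X_g$, and have covariance at most $I$. Define $W_g=\varepsilon_gX_g^{\mathsf T}/n$ and

$$
\|\Delta\|^2=\operatorname{avg}_g\|\Delta_g\Sigma_g^{1/2}\|_F^2,\qquad
\|\Delta\|_n^2=\operatorname{avg}_g\tfrac1n\|\Delta_gX_g\|_F^2 .
$$

For every matrix $A$,

$$
\widehat R_g(B_g^*+A)-\widehat R_g(B_g^*)=\tfrac1n\|AX_g\|_F^2-2\operatorname{tr}(W_g^{\mathsf T}A). \tag{5.2}
$$

*Proof of Proposition 5.1.* Write $X_g=\Sigma_g^{1/2}\Gamma$ and apply F1 with $x=\sqrt{2\log(2G/\eta)}\le\sqrt{2d}$. Since $\sqrt p+x\le0.18\sqrt n$, the first claim holds for all $g$ with probability at least $1-\eta$.

Let $\Pi_g$ project onto the row space of $X_g$. By F1, conditionally on $X_g$, with probability at least $1-\eta$ all groups satisfy

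$$
\|\varepsilon_g\Pi_g\|_2\le\sqrt p+\sqrt q+\sqrt{2\log(G/\eta)}\le2\sqrt d .
$$

The matrix $A=\bar B_g-B_g^*$ has rank at most $2r$. So (5.2) gives $\|AX_g\|_F^2\le2\|\varepsilon_g\Pi_g\|_2\sqrt{2r}\,\|AX_g\|_F$, which is the second claim. ∎

*Proof of Theorem 5.2.* We need three lemmas. The first shows that the relaxation is valid.

**Lemma 5.1.** *$N$ is a norm, and $G^{-1/t}\max_g\|M_g\|_2\le N(M)\le\max_g\|M_g\|_2$. If $S_g=\sum_k\alpha_{gk}D_k$ with $\|D_k\|_*\le1$, then $\Omega(S)\le\sum_k\|\alpha_{\cdot k}\|_{t'}$.*

*Proof.* Let $T\in\mathcal T$, and let $\operatorname{vec}A$ list the entries of $A$. Then $T(A)=z^{\mathsf T}T^\square z\ge0$, where $z=(\operatorname{vec}A)^{\otimes t/2}$. By the invariance of $T$, the second derivative of $T(\cdot)$ at $A$ in a direction $H$ is

$$
t(t-1)\,w^{\mathsf T}T^\square w\ge0,\qquad w=(\operatorname{vec}A)^{\otimes(t/2-1)}\otimes\operatorname{vec}H .
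$$

Thus $M\mapsto\operatorname{avg}_gT(M_g)$ is nonnegative, even, convex and homogeneous of degree $t$. Its $t$th root is a seminorm, and so is the maximum $N$ of these roots.

The upper bound follows from $T(A)\le\|T\|_*\|A^{\otimes t}\|_2\le\|A\|_2^t$. Choosing $T=(uv^{\mathsf T})^{\otimes t}$ gives

$$
N(M)^t\ge\operatorname{avg}_g(u^{\mathsf T}M_gv)^t
$$

for all unit vectors $u,v$, which yields the lower bound. By Hölder's inequality, it also shows that the tuple $(\alpha_{gk}uv^{\mathsf T})_g$ has $\Omega$-norm at most $\|\alpha_{\cdot k}\|_{t'}$. Expand each $D_k$ in its singular value decomposition and use the triangle inequality. ∎

The penalty $J$ is an infimal convolution of two norms. It is therefore a norm, with dual

$$
J^*(M)=\max\Big\{\frac{N(M)}\theta,\ \frac{\max_g\|M_g\|_2}a\Big\}.
$$

The second lemma is the main step. It shows that the noise is small in this norm, even though $\mathcal T$ is larger than the set of true dictionaries.

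**Lemma 5.2.** *Let $V_g=\frac1n\sum_{i\le n}\xi_{gi}X_{gi}^{\mathsf T}$, where $\xi_{gi}\sim N(0,\Psi_g)$ and $X_{gi}\sim N(0,\Sigma_g)$ are all independent and $\Psi_g,\Sigma_g\preceq I$. Then $\|J^*(V)\|_{L_{tm}}\le C_0$ for an absolute constant $C_0$.*

*Proof.* Write $nV_g=\Psi_g^{1/2}\Gamma_1\Gamma_2^{\mathsf T}\Sigma_g^{1/2}$ with independent standard Gaussian matrices $\Gamma_1,\Gamma_2$. Given $\Gamma_2$, the product $\Gamma_1\Gamma_2^{\mathsf T}$ has the law of $\Gamma_3(\Gamma_2\Gamma_2^{\mathsf T})^{1/2}$, where $\Gamma_3$ is a $q\times p$ standard Gaussian matrix. By F1,

$$
\big\|\,\|V_g\|_2\big\|_{L_d}\le\frac{C\sqrt d\,(\sqrt n+\sqrt d)}n=Ca. \tag{5.3}
$$

Since $G^{1/d}\le e$, the $L_d$ norm of $\max_g\|V_g\|_2$ is also at most $Ca$. As $tm\le d$, it remains only to bound $N(V)$. We treat the mean and the fluctuation of $V_g^{\otimes t}$ separately.

For the mean, fix vectors $u,v$. Given the covariates, $u^{\mathsf T}V_gv$ is Gaussian with variance $n^{-2}(u^{\mathsf T}\Psi_gu)\sum_i(v^{\mathsf T}X_{gi})^2$. Hence

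$$
\mathbb E(u^{\mathsf T}V_gv)^t=\mu\,(u^{\mathsf T}\Psi_gu)^{t/2}(v^{\mathsf T}\Sigma_gv)^{t/2},
$$

where

$$
\mu=\frac{(t-1)!!\;n(n+2)\cdots(n+t-2)}{n^t}\le\Big(\sqrt{\frac tn}+\frac tn\Big)^t .
$$

Because $T\in\mathcal T$ is invariant under separate permutations, $\operatorname{tr}(T^{\mathsf T}Z)$ depends on a matrix $Z$ only through the polynomial $(u^{\otimes t})^{\mathsf T}Zv^{\otimes t}$. The identity above therefore gives

$$
\operatorname{tr}\big(T^{\mathsf T}\mathbb EV_g^{\otimes t}\big)=\mu\operatorname{tr}\big(T^\square(\Psi_g\otimes\Sigma_g)^{\otimes t/2}\big)\le\mu .
$$

Here we used $T^\square\succeq0$ and $\operatorname{tr}T^\square\le1$.

For the fluctuation, put $F=\operatorname{avg}_g(V_g^{\otimes t}-\mathbb EV_g^{\otimes t})$. The constraint $\|T\|_*\le1$ gives $N(V)^t\le\mu+\|F\|_2$. We have $m\ge2$ and $p^t+q^t\le e^m$. Symmetrization, F2, the triangle inequality in $L_{m/2}$, and (5.3) yield in turn

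$$
\big\|\,\|F\|_2\big\|_{L_m}
\le\frac{2e\sqrt m}{G}\Big\|\sum_g\|V_g\|_2^{2t}\Big\|_{L_{m/2}}^{1/2}
\le2e\sqrt{\frac mG}\,\max_g\big\|\,\|V_g\|_2\big\|_{L_{tm}}^t
\le2e\sqrt{\frac mG}\,(Ca)^t .
$$

Taking $t$th roots gives $\|N(V)\|_{L_{tm}}\le C\theta$. ∎

The third lemma replaces Proposition 5.1 when $n$ is small. It follows the truncation method of Mendelson (2015), with a vector contraction step as in Maurer (2016).

**Lemma 5.3.** *With probability at least $1-\eta$, every tuple with $\max_g\|\Delta_g\|_F\le2L$ satisfies*

$$
\|\Delta\|^2\le\tfrac32\|\Delta\|_n^2+CL\,J(\Delta)+CL^2\sqrt\zeta .
$$

*Proof.* Let $\varphi(y)=\min\{\|y\|^2,9L^2\}$, which is $6L$-Lipschitz. Suppose $y$ is centered Gaussian with $v=\mathbb E\|y\|^2\le4L^2$. Then $\mathbb E\|y\|^4\le3v^2$. The inequality $(x-c)_+\le x^2/(4c)$ gives

$$
\mathbb E\varphi(y)\ge v-\frac{3v^2}{36L^2}\ge\frac23v .
$$

Consequently $\frac23\|\Delta\|^2\le\|\Delta\|_n^2+Z(\Delta)$, where

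$$
Z(\Delta)=\frac1{nG}\sum_{g,i}\big\{\mathbb E\varphi(\Delta_gX_{gi})-\varphi(\Delta_gX_{gi})\big\}.
$$

Let $Z_A$ be the supremum of $Z(\Delta)$ over $J(\Delta)\le A$. Symmetrize with standard Gaussian multipliers $\gamma_{gi}$. Given the covariates, the process $\sum\gamma_{gi}\varphi(\Delta_gX_{gi})$ has smaller increments than $6L\sum\xi_{gi}^{\mathsf T}\Delta_gX_{gi}$, where $\xi_{gi}\sim N(0,I_q)$. The Sudakov–Fernique inequality and Lemma 5.2 give

$$
\mathbb EZ_A\le CL\,\mathbb E\sup_{J(\Delta)\le A}\langle V,\Delta\rangle=CLA\,\mathbb EJ^*(V)\le CLA .
$$

Changing one observation changes $Z_A$ by at most $9L^2/(nG)$. By the bounded differences inequality, $Z_A\le CLA+9L^2x/\sqrt{nG}$ except with probability $e^{-2x^2}$.

Apply this for $j=1,2,\dots$ with $A_j=jL/\sqrt{nG}$ and $x_j=j+\sqrt{\log(1/\eta)}$. The failure probabilities sum to less than $\eta$. Outside these events, $Z_{A_j}\le CLA_j+9L^2\sqrt\zeta$ for all $j$. For a given $\Delta$, take the least $j$ with $J(\Delta)\le A_j$. Then $A_j\le J(\Delta)+CL\sqrt\zeta$, and the claim follows. ∎

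We now prove the theorem. The infimum in (b) is not random, so we may fix a representation $B^\circ$ that attains it within $\kappa L\sqrt\zeta$. By Lemma 5.1,

$$
J(B^\circ)\le\theta\sum_k\|\alpha_{\cdot k}\|_{t'}+a\operatorname{avg}_g\|P_g\|_* .
$$

It therefore suffices for (b) to show that

$$
\|\widehat B-B^*\|^2\le C\|B^\circ-B^*\|^2+C\lambda J(B^\circ)+C\kappa L\sqrt\zeta. \tag{5.4}
$$

By Lemma 5.2 and Markov's inequality, $J^*(W)\le eC_0\le\lambda/4$ with probability at least $1-e^{-tm}\ge1-\eta$. We work on this event. Compare the objective at $\widetilde B$ and at $B^\circ$, using (5.2) and the bound $2\langle W,\widetilde B-B^\circ\rangle\le\frac\lambda2(J(\widetilde B)+J(B^\circ))$. This gives

$$
\|\widetilde B-B^*\|_n^2+\tfrac\lambda2J(\widetilde B)\le Q:=\|B^\circ-B^*\|_n^2+\tfrac{3\lambda}2J(B^\circ). \tag{5.5}
$$

*The case $n\ge200d$.* We also work on the event of Proposition 5.1. Write $|A|_g=\|AX_g\|_F/\sqrt n$ and $\rho^2=32rd/n$, so that $|\bar B_g-B_g^*|_g\le\rho$. If the checking step keeps $\widetilde B_g$, then $|\widetilde B_g-B_g^*|_g\le3\rho$. If it does not, then $|\widetilde B_g-B_g^*|_g>\rho$. In both cases,

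$$
|\widehat B_g-B_g^*|_g\le\min\{3\rho,\ |\widetilde B_g-B_g^*|_g\}. \tag{5.6}
$$

Together with (5.5) and the covariance bounds, this gives

$$
\|\widehat B-B^*\|^2\le2Q\le3\|B^\circ-B^*\|^2+3\lambda J(B^\circ),
$$

which proves (5.4).

For (a), replace the $g$th coordinate of $\widetilde B$ by $B_g^*$. The new tuple is feasible. Its penalty $J$ is larger by at most $2La/G$, since the change can be assigned to the private part. Optimality of $\widetilde B$ therefore implies $\widehat R_g(\widetilde B_g)\le\widehat R_g(B_g^*)+2\lambda La$. By (5.2) and $\|W_g\|_2\le\lambda a/4$,

$$
|\widetilde B_g-B_g^*|_g^2\le4L\|W_g\|_2+2\lambda La\le3\lambda La\le CL\sqrt{d/n}.
$$

Part (a) follows from (5.6) and the lower covariance bound.

*The case $n<200d$.* Now $\widehat B=\widetilde B$ and $\lambda=4eC_0L$. Part (a) holds because $\|\widehat B_g-B_g^*\|_F\le2L$. This also proves (5.4) when $\zeta>1$, so assume $\zeta\le1$.

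Let $\Delta=\widetilde B-B^\circ$. By (5.5), we have $\|\Delta\|_n^2\le4Q$ and $LJ(\Delta)\le CQ$. Lemma 5.3 then gives $\|\Delta\|^2\le CQ+CL^2\sqrt\zeta$ with probability at least $1-\eta$.

Finally, $\|B^\circ-B^*\|_n^2$ is a sum of independent $\chi_1^2$ variables with weights at most $4L^2/(nG)$. By F3, it is at most $2\|B^\circ-B^*\|^2+12L^2\zeta$ with probability at least $1-\eta$. The triangle inequality now gives (5.4). In each case the total failure probability is at most $3\eta$. ∎

*Proof of Theorem 5.3.* Take $B^\circ=B^*$ in Theorem 5.2(b). In the exceptional groups set $\alpha_g=0$ and $P_g=B_g^*$, and elsewhere set $P_g=0$. Then $\operatorname{avg}_g\|P_g\|_*\le\delta L$. By Hölder's inequality,

$$
\sum_k\|\alpha_{\cdot k}\|_{t'}\le K^{1/t}\Big(\operatorname{avg}_g\sum_k|\alpha_{gk}|^{t'}\Big)^{1/t'}\le K^{1/t}L .
$$

The last term of (b) is absorbed because $\sqrt\zeta\le G^{-1/2}\sqrt{d/n}\le\theta$. ∎

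*Proof of Theorem 5.4.* The Gauss–Hermite quadrature rule with $s$ nodes is a probability measure on an interval $[-c,c]$, with $c=c(s)\ge1$, that matches the first $s$ moments of $N(0,1)$. Apply Carathéodory's theorem to its $b$-fold product. This gives a measure $\nu$ on at most $\binom{b+s}s\le(b+1)^s$ points of $[-c,c]^b$ that matches all moments of $N(0,I_b)$ up to degree $s$.

Under both distributions, $X\sim N(0,1)$ and $Y=B_g^*X+N(0,I_q)$. Under $\mathbb Q$, the vectors $B_g^*$ are independent $N(0,I_q/n)$. Under $\mathbb P$, we draw one Haar orthogonal matrix $O$ and set $B_g^*=O\xi_g/\sqrt n$. The $\xi_g$ are independent, and each consists of $q/b$ independent blocks with law $\nu$.

*Part (i).* Place a support point of $\nu$ in one block, apply $O$, and divide by $c\sqrt b$. This produces at most $(q/b)(b+1)^s\le K$ entries of norm at most one. Each $B_g^*$ uses $q/b$ of them, with coefficient $c\sqrt{b/n}=cb/q$. So we may take $L=c$. Moreover $\|B_g^*\|\le c\sqrt{b/q}\to0$, so the joint covariance has norm at most $4$.

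*Part (ii).* The stated threshold equals $q/(8n)$. Compute $\widehat B$ from the first $n$ samples of each group, and compute the least squares estimates $B_g'$ from the other $n$. Let $x_g,x_g'\in\mathbb R^n$ be the two covariate vectors. With probability tending to one, all their squared norms lie in $[0.99n,1.01n]$. Put $\Lambda=\operatorname{avg}_g\|B_g'-\widehat B_g\|^2$.

Under $\mathbb P$, condition on everything except the noise in the second half. When the estimator meets the threshold, $\Lambda$ has mean at most $q/(8n)+q/(0.99n)\le1.14\,q/n$ and variance $O(q/n^2)$.

Under $\mathbb Q$, condition on the first half, on $\widehat B$ and on all covariates. The vectors $B_g'-\widehat B_g$ are independent Gaussians with covariance

$$
\Big(\frac1{n+\|x_g\|^2}+\frac1{\|x_g'\|^2}\Big)I\succeq\frac{1.48}n\,I .
$$

By Anderson's inequality, $\Lambda$ stochastically dominates $1.48\chi^2_{qG}/(nG)$. Comparing $\Lambda$ with $1.3\,q/n$ gives the required test.

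*Part (iii).* The covariates have the same law under $\mathbb P$ and $\mathbb Q$. It suffices to prove the bound conditionally on them, uniformly in their values. Project the responses of group $g$ on its covariate vector and rescale. The result is standard Gaussian under $\mathbb Q$. Under $\mathbb P$ it equals

$$
Z_g=\omega_gO\xi_g+\sqrt{1-\omega_g^2}\,\gamma_g ,
$$

where $\omega_g\in[0,1]$ and $\gamma_g$ is standard Gaussian. The remaining components of the responses are independent noise with the same law under both distributions. Integrating them out preserves the mean of $f$ and increases neither its degree nor its second moment.

Let $H_k(z)=\mathbb E(z+\mathrm i\gamma)^{\otimes k}$ be the $k$th Hermite tensor, and put $A_k=\mathbb EH_k(\xi_1)$. Then $\mathbb E[H_k(Z_g)\mid O]=\omega_g^kO^{\otimes k}A_k$. Expand $f$ in the orthonormal Hermite basis. The supremum of $(\mathbb E_{\mathbb P}f)^2/\mathbb E_{\mathbb Q}f^2$ is

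$$
\mathbb E_U\sum_{k_1+\dots+k_G\le b}\ \prod_g\omega_g^{2k_g}c_{k_g},\qquad c_k=\frac{A_k^{\mathsf T}U^{\otimes k}A_k}{k!}, \tag{5.7}
$$

where $U=O^{\mathsf T}O'$ for an independent copy $O'$ of $O$. Thus $U$ is Haar orthogonal.

By independence and moment matching, an entry of $A_k$ vanishes unless every block that its indices meet is met more than $s$ times. So $c_0=1$ and $c_1=\dots=c_s=0$. For $k>s$, a nonzero entry meets at most $k/s$ blocks. There are therefore at most $q^{k/s}(kb)^k=(kb^2)^k$ nonzero entries.

The Hermite polynomials satisfy $|\mathrm{He}_j(x)|\le(|x|+\sqrt j)^j$, so each entry is at most $(c+\sqrt k)^k$ in absolute value. For $k\le b$ and large $b$, the absolute values of the entries of $A_k$ thus sum to at most $b^{4k}$. Hence

$$
|c_k|\le\big(b^8\max_{ij}|U_{ij}|\big)^k .
$$

Suppose first that $\max_{ij}|U_{ij}|\le b/\sqrt q$. Since $s\ge36$, we get $|c_k|\le q^{-k/4}$. The sum in (5.7) is then at most

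$$
\Big(1+\sum_{k>s}q^{-k/4}\Big)^G\le\exp\big(2Gq^{-(s+1)/4}\big)\le\exp(2q^{-1/4}).
$$

The opposite event has probability at most $2q^2e^{-b^2/2}$. On it, the sum is at most $(G+1)^bb^{8b}=e^{O(b\log b)}$, so its contribution tends to zero. Thus (5.7) is at most $1+o(1)$. ∎

*The claim about exhaustive search.* We use the argument of Maurer et al. (2013). Let $\widehat B$ be the least squares estimator over all dictionaries of size $K$ with $\|D_k\|_*\le1$ and all coefficients with $\|\alpha_g\|_1\le L$. By (5.2),

$$
\|\widehat B-B^*\|_n^2\le4L\sup_D\operatorname{avg}_g\max_k|W_g^{\mathsf T}D_k| .
$$

The supremum is a maximum, over the $(2K)^G$ signed assignments of groups to entries, of $\frac1G\sum_k\|\sum_{g\to k}\pm W_g\|$. Condition on covariates with $\|x_g\|^2\in[0.99n,1.01n]$. Each of these variables has mean at most $C\sqrt{Kq/(nG)}$ and is subgaussian with variance proxy $C/(nG)$. For $G\ge Kq=q^3$, the conditional expectation of the average excess risk is therefore at most $CL\sqrt{\log K/n}$.
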